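# Shared-noise diffusion is optimal transport up to a constant factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run the diffusion samplers of two distributions on $\mathbb R^d$ with the same Brownian motion. We prove that if one of the distributions is log-concave, then the root mean squared distance between the outputs is at most ten times the 2-Wasserstein distance. The constant does not depend on the dimension or on a condition number, and the other distribution need only have an exponential moment. We apply this result to obtain (i) a polynomial-time constant-factor approximation of the Wasserstein distance between convex bodies, valid down to inverse-polynomially small distances, and (ii) an embedding of all log-concave distributions into a Hilbert space with distortion at most ten.

*Keywords:* Wasserstein distance, diffusion models, stochastic localization, log-concavity, approximation algorithms, metric embeddings

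## 1 Introduction

Optimal transport gives a natural way to compare distributions and to convert samples from one into samples from another. In high dimensions, however, it is far less well understood algorithmically than sampling or integration, both of which take polynomial time for log-concave distributions (Lovász and Vempala, 2006).

We consider two related questions. First, can one compute a transport of nearly optimal cost in time polynomial in the dimension? Beigi et al. (2025) pose this problem and treat product sources, for which they attain the cost of the Knothe–Rosenblatt map. To our knowledge, no polynomial-time algorithm with a bounded approximation ratio was known, even for uniform distributions on two convex bodies. Second, how far from optimal is the transport performed by a diffusion model? The deterministic sampler was conjectured to be optimal (Khrulkov et al., 2023), but is not (Lavenant and Santambrogio, 2022). The stochastic sampler is used to translate between distributions by reusing its noise (Wu and De la Torre, 2023), and the cost of this coupling has been proposed as a substitute for the Wasserstein distance (Alberts et al., 2025).

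Both questions are hardest when the distributions are close. Any coupling of two isotropic distributions has root mean squared cost $O(\sqrt d)$, whereas their Wasserstein distance can be arbitrarily small. An error that is a small fraction of $\sqrt d$ may therefore still be much larger than the distance itself.

We show that reusing the noise is optimal up to a factor of ten whenever one of the two distributions is log-concave. This answers the first question up to a constant factor for log-concave distributions, and the second for the stochastic sampler. The proof compares the coupling with optimal transport at every noise level. Convexity reduces this comparison to a single correlation, which we bound using the decrease of the Wasserstein distance under further smoothing. These decreases telescope, so no factor is lost to the number of noise levels.

Section 2 reviews diffusion samplers and defines the coupling. Section 3 states the main result and its two ingredients. Sections 4 and 5 apply it to computation and to metric embedding, and Section 6 lists open problems. Proofs are in the appendices.

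## 2 Diffusion samplers and their couplings

We write $|\cdot|$ for the Euclidean norm and $\|X\|=\mathbb E[|X|^2]^{1/2}$. The 2-Wasserstein distance is
$$
\mathcal W_2(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\|X-Y\|.
$$
We make the following assumption throughout.

**(A0)** Each distribution $\rho$ under consideration satisfies $\int e^{c|x|}\,d\rho(x)<\infty$ for some $c>0$.

This holds for all log-concave distributions, including degenerate ones, and for all compactly supported ones. The constant $c$ enters none of our bounds.

### 2.1 Denoising and sampling

Let $\rho_s=\rho*\mathcal N(0,sI_d)$. The *denoiser* of $\rho$ at noise level $s$ is
$$
m_s^\rho(y)=\mathbb E[X\mid X+\sqrt s\,Z=y]=y+s\nabla\log\rho_s(y),
$$
where $X\sim\rho$ and $Z\sim\mathcal N(0,I_d)$ are independent. We write $m^\rho_\infty$ for the mean of $\rho$. Given a standard Brownian motion $B$, consider the equation
$$
d\theta_t^\rho=m^\rho_{1/t}(\theta_t^\rho/t)\,dt+dB_t,\qquad \theta_0^\rho=0, \tag{1}
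$$
and set $X_s^\rho=s\,\theta^\rho_{1/s}$ and $X^\rho=\lim_{s\downarrow0}X_s^\rho$.

Equation (1) is stochastic localization (Eldan, 2013). As $s$ decreases, $X_s^\rho$ is the reverse diffusion of score-based generative modeling, run with the exact score (Montanari, 2023). Its output $X^\rho$ is a function of $B$ and has law $\rho$. Appendix A.1 recalls the details.

### 2.2 The shared-noise coupling

Using the same $B$ for every distribution couples all of them at once. The cost of this *shared-noise coupling* is
$$
\mathcal D(\mu,\nu)=\|X^\mu-X^\nu\|\ \ge\ \mathcal W_2(\mu,\nu).
$$
Let $C_t^\rho$ be the conditional covariance of $X^\rho$ given $(B_u)_{u\le t}$. The standard representation $X^\rho=m^\rho_\infty+\int_0^\infty C_t^\rho\,dB_t$ gives
$$
\mathcal D^2(\mu,\nu)=|m_\infty^\mu-m_\infty^\nu|^2+\int_0^\infty\mathbb E\operatorname{Tr}\big[(C_t^\mu-C_t^\nu)^2\big]\,dt. \tag{2}
$$

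The construction is not new. Expressions of the form (2) serve as upper bounds on Wasserstein distances in Eldan et al. (2020). Up to a change of time, $B\mapsto X^\rho$ is the Brownian transport map of Mikulincer and Shenfeld (2024). Klartag and Lehec (2025) use shared noise to couple exponential tilts of a log-concave measure. The closest work is that of Alberts et al. (2025), who study $\mathcal D$ as a metric, give estimators for it, and show that it induces the same topology as $\mathcal W_2$ on distributions supported in a common compact set. Our contribution is a dimension-free reverse inequality.

## 3 Near-optimality of the shared-noise coupling

**Theorem 1.** *Let $\mu,\nu$ be distributions on $\mathbb R^d$ satisfying (A0).*

*(i) If $\mu$ is log-concave, then*
$$
\mathcal W_2(\mu,\nu)\le\mathcal D(\mu,\nu)\le10\,\mathcal W_2(\mu,\nu).
$$

*(ii) More generally, suppose that $\nabla^2\log\mu_s\preceq\lambda(s)I_d$ for all $s>0$, where $\lambda\ge0$ and $K=\int_0^\infty\lambda(s)\,ds<\infty$. Then $\mathcal D(\mu,\nu)\le10e^{4K}\,\mathcal W_2(\mu,\nu)$.*

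Part (i) is the case $\lambda=0$ of part (ii), because convolution preserves log-concavity. It shows that (2) is a two-sided formula for the squared Wasserstein distance. The distribution $\nu$ may be discrete, multimodal, or supported on a manifold.

Part (ii) also allows a multimodal $\mu$. For example, let $\mu$ be a mixture of Gaussians with covariance $\sigma^2I_d$ and means in a ball of radius $R$. Then $\lambda(s)=R^2/(\sigma^2+s)^2$ is admissible, giving $K=R^2/\sigma^2$.

### 3.1 Analysis of the cost

Translating $\rho$ translates $X^\rho$ by the same vector. Both $\mathcal D^2$ and $\mathcal W_2^2$ therefore split into the squared distance between the means and the corresponding quantity for the centered distributions. It suffices to prove Theorem 1 for centered $\mu$ and $\nu$.

Abbreviate $X_s=X_s^\mu$, $Y_s=X_s^\nu$, $D=\mathcal D(\mu,\nu)$ and $W=\mathcal W_2(\mu,\nu)$. Define
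$$
\Delta_s=Y_s-X_s,\qquad U_s=-s\,\frac{d\Delta_s}{ds},\qquad v_s=Y_s-S_s(Y_s),
$$
where $S_s$ is the optimal transport map from $\nu_s$ to $\mu_s$. The derivative exists because the shared noise cancels. Thus $\Delta_s$ is the displacement of our coupling at noise level $s$, and $v_s$ is the optimal displacement. The function
$$
w(s)=\|v_s\|^2=\mathcal W_2^2(\mu_s,\nu_s)
$$
is non-increasing and at most $W^2$.

The cost of the coupling accumulates according to
$$
\|\Delta_s\|^2=2\int_s^\infty\mathbb E[\Delta_r\cdot U_r]\,\frac{dr}{r}. \tag{3}
$$
Our first step replaces $\Delta_r$ in the integrand by the optimal displacement.

**Proposition 1.** *Let $\mu,\nu$ be centered, and let $\nabla^2\log\mu_s\preceq\lambda(s)I_d$ with $\lambda(s)\ge0$. Then*
$$
\mathbb E[\Delta_s\cdot U_s]\le2\,\mathbb E[v_s\cdot U_s]+2s\lambda(s)\big(\|\Delta_s\|^2+W^2\big).
$$

Applying Cauchy–Schwarz at this point would charge the full distance $W$ at every noise level. Our second step avoids this loss and needs no convexity.

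**Proposition 2.** *Let $\mu,\nu$ be centered. There is a measurable $\Psi\ge0$ such that $\mathbb E[v_s\cdot U_s]\le\Psi(s)$ for all $s>0$ and*
$$
\int_0^\infty\Psi(s)\,\frac{ds}s\le\tfrac74WD+6W^2.
$$

*Remark 1.* The proof of Proposition 1 applies the tangent inequality for a convex function to two identically distributed vectors, so that the function values cancel in expectation. Papp and Sherlock (2022, Theorem 1) use this device to compare empirical transport costs. The proof of Proposition 2 uses chaining with mutual information, an idea that appears in Asadi et al. (2018) and Liu (2025). We prove the version that we need.

### 3.2 How sharp is the result?

The constant in Theorem 1(i) cannot be smaller than $\sqrt2$.

**Example 1 (Two lines).** Let $\mu=\mathcal N(0,\Pi)$ and $\nu=\mathcal N(0,\Pi')$, where $\Pi,\Pi'$ are the orthogonal projections onto two lines at angle $\alpha\in(0,\pi/2)$. Here $C_t^\mu=\Pi/(1+t)$, so (2) gives $D^2=2\sin^2\alpha$. Since $W^2=2-2\cos\alpha$, we have $D/W\to\sqrt2$ as $\alpha\to0$.

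Some assumption on one of the distributions is necessary, for this or any other simultaneous coupling. Obstructions of the following kind are known (Li and Anantharam, 2019).

**Example 2 (Antipodal pairs).** For $n\ge2$, let $u_j=(\cos(\pi j/n),\sin(\pi j/n))$ and let $\rho^j$ be uniform on $\{\pm u_j\}$, so that $\rho^n=\rho^0$. Writing $X^{\rho^j}=\epsilon_ju_j$, we have $\epsilon_n=-\epsilon_0$. The sign must change at some step, and this step has squared length at least $2$. Hence $\mathcal D^2(\rho^j,\rho^{j+1})\ge2/n$ for some $j$, whereas $\mathcal W_2^2(\rho^j,\rho^{j+1})\le\pi^2/n^2$.

The bound is nevertheless robust to misspecification. If $\mu$ is within Wasserstein distance $\delta$ of a log-concave distribution, then Theorem 1 and the triangle inequality give $\mathcal D(\mu,\nu)\le10\,\mathcal W_2(\mu,\nu)+20\delta$ for every $\nu$.

## 4 Approximating optimal transport in polynomial time

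We now turn Theorem 1 into an algorithm that transports a sample from $\nu$ to a log-concave $\mu$. We assume the following.

**(A1)** The fourth moments $\int|x|^4d\mu$ and $\int|y|^4d\nu$ are at most $R^4$.

**(A2)** For $\rho\in\{\mu,\nu\}$, $s\in(0,\infty]$ and $y\in\mathbb R^d$, an oracle returns an estimate $\hat m_s^\rho(y)$ of $m_s^\rho(y)$ with root mean squared error at most $\eta$, using fresh randomness.

### 4.1 Methodology

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,R]$, and set
$$
\Lambda=\log\frac{2^{12}dR^4}{\delta^4},\qquad n=\Big\lceil\frac{\Lambda^2}{\varepsilon^2}\Big\rceil,\qquad a=\frac\Lambda n,\qquad s_j=\frac{64R^4}{\delta^2}(1-a)^j.
$$
Given $Y\sim\nu$, the algorithm proceeds as follows.

1. Sample $Y_{s_j}=Y+N_{s_j}$ for $0\le j<n$, where $N$ is an independent Brownian motion.
2. Set $\hat\Delta_0=\hat m_\infty^\nu-\hat m_\infty^\mu$. For $0\le j<n$, set
$$
\hat\Delta_{j+1}=(1-a)\hat\Delta_j+a\big\{\hat m^\nu_{s_j}(Y_{s_j})-\hat m^\mu_{s_j}(Y_{s_j}-\hat\Delta_j)\big\}.
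$$
3. Return $\hat X=Y-\hat\Delta_n$.

The path for $\nu$ is generated by adding noise, as in Wu and De la Torre (2023). We therefore never integrate its reverse diffusion, which may be unstable.

**Theorem 2.** *Let $\mu$ be log-concave, and assume (A0)–(A2) with $\eta\le\delta/(4+4\Lambda)$.*

*(i) There is a random vector $X\sim\mu$ such that $(X,Y)$ is the shared-noise coupling and $\|\hat X-X\|\le\varepsilon D+\delta$.*

*(ii) Let $\hat D^2$ be the average of $|\hat\Delta_n|^2$ over $J\ge16R^4/\delta^4$ independent runs. Then $\|\hat D-D\|\le\varepsilon D+2\delta$.*

By Theorem 1, the law of $\hat X$ is within Wasserstein distance $10\varepsilon W+\delta$ of $\mu$, and $\|\hat X-Y\|\le10(1+\varepsilon)W+\delta$. For fixed $\varepsilon$, the number of denoiser calls per run is polylogarithmic in $dR/\delta$.

For a log-concave distribution, evaluating the denoiser amounts to estimating the mean of another log-concave distribution. We state the resulting guarantee in the usual oracle model for convex bodies.

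**Corollary 1.** *Let $\mu,\nu$ be uniform on convex bodies given by membership oracles. Suppose that each body contains a known unit ball and lies in the ball of radius $R$ about the origin. For $\delta\in(0,1]$, a randomized algorithm using an expected $\operatorname{poly}(d,R,1/\delta)$ queries and arithmetic operations returns $\hat W$ such that, with probability at least $2/3$,*
$$
\mathcal W_2(\mu,\nu)\le\hat W\le11\,\mathcal W_2(\mu,\nu)+\delta.
$$

### 4.2 Related methods

Solving the transport problem between empirical measures incurs errors that decay at dimension-dependent rates (Niles-Weed and Rigollet, 2022). The moment-based lower bound of Gelbrich (1990) vanishes for any two isotropic distributions. Biswas and Mackey (2024) obtain computable upper bounds from coupled Markov chains, with a tightness that depends on the chains and on their coupling.

The algorithm of Beigi et al. (2025) applies to product sources and to sequentially samplable targets. Its benchmark, the Knothe–Rosenblatt cost, can exceed the optimal cost by an unbounded factor. Kwon et al. (2022) bound Wasserstein distances from above by score-matching errors. Theorem 1 differs from these results in comparing the computed cost with the optimum on every instance.

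## 5 Embedding log-concave distributions into a Hilbert space

Kernel methods and nearest-neighbor search over distributions benefit from a Hilbert-space representation. The full space of distributions under $\mathcal W_2$ has no bi-Lipschitz embedding into a Hilbert space, already over $\mathbb R^3$ (Andoni et al., 2018). Theorem 1 shows that its log-concave part does.

### 5.1 Methodology

We represent each distribution by its sampler, viewed as a function of the noise. Let $\mathcal H$ be the Hilbert space of square-integrable $\mathbb R^d$-valued functions of $B$. The following is immediate from Theorem 1(i).

**Corollary 2.** *In every dimension, $\mu\mapsto X^\mu$ embeds the log-concave distributions, equipped with $\mathcal W_2$, into $\mathcal H$ with distortion at most $10$.*

In particular, $\exp(-\mathcal D^2)$ is a positive semidefinite kernel that lies between $\exp(-100\mathcal W_2^2)$ and $\exp(-\mathcal W_2^2)$ on this class. Moreover, any family of log-concave distributions has a single joint coupling under which every pair is within a factor of ten of optimal.

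### 5.2 Related methods

The standard representation is linearized optimal transport (Wang et al., 2013), which sends $\mu$ to the optimal map $T_\mu$ from a fixed reference distribution. Its general stability bounds are of Hölder type (Delalande and Mérigot, 2023). Letrouit and Manole (2026) prove sharp stability results for the associated potentials. With a Gaussian reference, restricting the targets to be log-concave does not give bounded distortion.

**Proposition 3.** *Let $\gamma=\mathcal N(0,I_2)$ be the reference distribution. The ratio $\|T_\mu-T_\nu\|_{L^2(\gamma)}/\mathcal W_2(\mu,\nu)$ is unbounded over distinct log-concave distributions on $\mathbb R^2$.*

## 6 Discussion

When one endpoint is log-concave, denoising suffices to solve optimal transport up to a universal factor. Three questions remain.

**The best constant.** It lies between $\sqrt2$ and $10$. We have not optimized the proof.

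**Ratios close to one.** Example 1 shows that the shared-noise coupling cannot attain a ratio of $1+\varepsilon$ for small $\varepsilon$. Our results do not decide whether another algorithm can attain it, for all convex bodies, in time polynomial in $d$, $R$, $1/\delta$ and $1/\varepsilon$.

**Deterministic samplers.** Our proof uses the martingale structure of the stochastic sampler. It does not cover the probability-flow map studied by Lavenant and Santambrogio (2022).

## Appendix A: Analysis for Sections 2 and 3

We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. We use four standard results, in which all distributions have finite second moments.

**(F1) De Bruijn's identity.** For $s>0$, $\frac{d}{ds}h(\rho_s)=\frac12\int|\nabla\log\rho_s|^2\,d\rho_s$.

**(F2) Displacement concavity of entropy** (Ambrosio et al., 2008, Sections 10.1 and 10.4). Suppose that $\rho,\rho'$ have finite entropies, that $\rho$ has finite Fisher information, and that $S$ is the optimal map from $\rho$ to $\rho'$. Then
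$$
\int\nabla\log\rho(y)\cdot(S(y)-y)\,d\rho(y)\le h(\rho)-h(\rho').
$$

**(F3) The Benamou–Brenier inequality** (Ambrosio et al., 2008, Theorem 8.3.1). For random vectors $A$ and $v$, the laws of $A-\tau v$ solve the continuity equation with velocity $-\mathbb E[v\mid A-\tau v]$. Consequently,
$$
\mathcal W_2^2\big(\operatorname{Law}(A),\operatorname{Law}(A-v)\big)\le\int_0^1\big\|\mathbb E[v\mid A-\tau v]\big\|^2\,d\tau.
$$

**(F4) The I-MMSE identity** (Guo et al., 2005). Let $O_t=tv+Z_t$, where $Z$ is a Brownian motion independent of $v$. Then
$$
2I(v;O_{[0,t]})=\int_0^t\big\|v-\mathbb E[v\mid O_{[0,u]}]\big\|^2\,du.
$$

### A.1 Structure of the coupling

**Existence.** Let $\xi\sim\rho$ and let $\tilde B$ be an independent Brownian motion. By the innovations theorem, $\theta_t=t\xi+\tilde B_t$ is a weak solution of (1). The drift at $(t,\theta)$ is the mean of the distribution proportional to $e^{\theta\cdot x-t|x|^2/2}\rho(dx)$. Under (A0), it is locally Lipschitz in $\theta$, both for $t>0$ and near $(0,0)$. Pathwise uniqueness follows, and the Yamada–Watanabe theorem gives a unique strong solution with the same law.

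By time inversion, $N_s^\rho=X_s^\rho-X^\rho$ is a Brownian motion independent of $X^\rho$. The paths of $\theta^\rho$ and $B$ determine each other up to any fixed time. Hence, up to null sets, the decreasing filtration
$$
\mathcal F_s:=\sigma(B_t:t\le1/s)=\sigma(X_r^\rho:r\ge s)
$$
is the same for every $\rho$, and $\mathbb E[X^\rho\mid\mathcal F_s]=m_s^\rho(X_s^\rho)$. The Brownian bridge decomposition shows that
$$
N_s^\rho-\tfrac srN_r^\rho\ \text{ is independent of }\mathcal F_r\qquad(s<r). \tag{4}
$$

**Scores.** Write $X=X^\mu$ and $Y=X^\nu$, and define
$$
\begin{aligned}
P_s&=-\nabla\log\mu_s(X_s)=s^{-1}\mathbb E[N_s^\mu\mid\mathcal F_s],\\
Q_s&=-\nabla\log\nu_s(Y_s)=s^{-1}\mathbb E[N_s^\nu\mid\mathcal F_s].
\end{aligned}
$$
These vectors are square-integrable. By (4),
$$
\mathbb E[P_s\mid\mathcal F_r]=P_r,\qquad\mathbb E[Q_s\mid\mathcal F_r]=Q_r\qquad(s<r). \tag{5}
$$

**Displacements.** Let $M_s=\mathbb E[Y-X\mid\mathcal F_s]$. Subtracting the two copies of (1) gives
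$$
\Delta_s=s\int_s^\infty M_r\,\frac{dr}{r^2}. \tag{6}
$$
Differentiating, we obtain
$$
U_s=M_s-\Delta_s=s(P_s-Q_s)=\mathbb E[N_s^\mu-N_s^\nu\mid\mathcal F_s]. \tag{7}
$$

For the rest of Appendix A, the distributions are centered. For a bounded measurable function $f$ of $u\in(0,\infty)$, put
$$
\mathcal J(f)=\int_0^\infty f(1/t)\,(C_t^\nu-C_t^\mu)\,dB_t.
$$
By the Itô isometry, there is a non-atomic measure $q$ on $(0,\infty)$, of total mass $D^2$, such that $\mathbb E[\mathcal J(f)\cdot\mathcal J(g)]=\int fg\,dq$. Conditioning $\mathcal J(f)$ on $\mathcal F_s$ multiplies $f$ by $\mathbf 1_{\{u>s\}}$. Since $Y-X=\mathcal J(1)$, equation (6) and Fubini's theorem yield
$$
\Delta_s=\mathcal J\big((1-\tfrac su)_+\big),\qquad U_s=\mathcal J\big(\tfrac su\mathbf 1_{\{u>s\}}\big),\qquad N_s^\mu-N_s^\nu=\mathcal J\big(1\wedge\tfrac su\big). \tag{8}
$$
In particular, $\|\Delta_s\|\le D$, with limit $D$ as $s\to0$ and limit $0$ as $s\to\infty$. Identity (3) follows from (8) and
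$$
2\int_s^u\Big(1-\frac ru\Big)\frac{dr}u=\Big(1-\frac su\Big)^2\qquad(s<u).
$$

### A.2 Proof of Proposition 1

We first show that one combination of the scores depends only on the marginals.

**Lemma 1.** *For $s>0$, $\ \mathbb E[\Delta_s\cdot(P_s+Q_s)]=2\{h(\nu_s)-h(\mu_s)\}$.*

*Proof.* By (7), $\Delta_s-\Delta_r=\int_s^r(P_u-Q_u)\,du$. Using (5) and then (F1),
$$
\begin{aligned}
\mathbb E[(\Delta_s-\Delta_r)\cdot(P_s+Q_s)]
&=\int_s^r\big(\|P_u\|^2-\|Q_u\|^2\big)\,du\\
&=2\{h(\mu_r)-h(\nu_r)\}-2\{h(\mu_s)-h(\nu_s)\}.
\end{aligned}
$$
Let $r\to\infty$. Then $\|\Delta_r\|\to0$. Also $h(\mu_r)-h(\nu_r)\to0$, because
$$
0\le h(\rho_r)-\tfrac d2\log(2\pi er)\le\frac{\operatorname{Tr}\operatorname{Cov}(\rho)}{2r}
$$
for $\rho\in\{\mu,\nu\}$. ∎

Let $V_s=-\log\mu_s$, which has at most quadratic growth, and let $\bar X=S_s(Y_s)$. Since $\nabla^2V_s\succeq-\lambda(s)I_d$,
$$
(\bar X-X_s)\cdot P_s\le V_s(\bar X)-V_s(X_s)+\tfrac12\lambda(s)|\bar X-X_s|^2.
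$$
Both $\bar X$ and $X_s$ have law $\mu_s$, so the values of $V_s$ cancel in expectation. As $\bar X-X_s=\Delta_s-v_s$ and $\|v_s\|\le W$, we obtain
$$
\mathbb E[\Delta_s\cdot P_s]\le\mathbb E[v_s\cdot P_s]+\lambda(s)\big(\|\Delta_s\|^2+W^2\big). \tag{9}
$$
Next, (F2) with $(\rho,\rho')=(\nu_s,\mu_s)$ and Lemma 1 give
$$
2\,\mathbb E[v_s\cdot Q_s]\le2\{h(\nu_s)-h(\mu_s)\}=\mathbb E[\Delta_s\cdot(P_s+Q_s)]. \tag{10}
$$
Writing $P_s-Q_s=2P_s-(P_s+Q_s)$ and applying (9) and (10),
$$
\mathbb E[\Delta_s\cdot(P_s-Q_s)]\le2\,\mathbb E[v_s\cdot(P_s-Q_s)]+2\lambda(s)\big(\|\Delta_s\|^2+W^2\big).
$$
Multiplying by $s$ and using (7) completes the proof. ∎

### A.3 Proof of Proposition 2

We need two lemmas. The first bounds the correlation between a Gaussian vector and a noisy estimate of an arbitrary vector.

**Lemma 2.** *Let $v$ be square-integrable, let $\mathcal G$ be a $\sigma$-field, and let $G\sim\mathcal N(0,I_d)$ be independent of $\mathcal G$, though not necessarily of $v$. Let $Z$ be a Brownian motion independent of $(v,\mathcal G,G)$. Define*
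$$
O_t=tv+Z_t,\qquad \mathcal G_t=\mathcal G\vee\sigma(O_{[0,t]}),\qquad \hat v_t=\mathbb E[v\mid\mathcal G_t],\qquad e(t)=\|v-\hat v_t\|^2.
$$
*Then, for every $T>0$,*
$$
|\mathbb E[\hat v_T\cdot G]|\le\sqrt{2T}\,\mathcal E,\qquad\text{where}\quad\mathcal E=\int_0^1e(T\tau^2)\,d\tau.
$$

*Proof.* Let $\hat G_t=\mathbb E[G\mid\mathcal G_t]$ and $g(t)=\|\hat G_t\|^2$. A distribution with mean $m$ has relative entropy at least $|m|^2/2$ with respect to $\mathcal N(0,I_d)$. Apply this to the conditional law of $G$ given $\mathcal G_t$. Since $G$ is independent of $\mathcal G$,
$$
g(t)\le2I(G;O_{[0,t]}\mid\mathcal G)\le2I(v;O_{[0,t]}\mid\mathcal G)=\int_0^te(u)\,du. \tag{11}
$$
The second step is data processing, and the last is (F4) applied conditionally on $\mathcal G$. In particular, $g(t)\le t\|v\|^2$.

Fix $c\in(0,1)$. For $j\ge0$, put $\tau_j=c^j$, $t_j=T\tau_j^2$, $e_j=e(t_j)$ and $g_j=g(t_j)$. The processes $\hat v$ and $\hat G$ are martingales, and $\|\hat G_{t_j}\|\to0$. Therefore
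$$
\mathbb E[\hat v_T\cdot G]=\sum_{j\ge0}\mathbb E\big[(\hat v_{t_j}-\hat v_{t_{j+1}})\cdot(\hat G_{t_j}-\hat G_{t_{j+1}})\big].
$$
By Cauchy–Schwarz, the absolute value of this sum is at most $\sqrt{A_1A_2}$, where
$$
A_1=\sum_{j\ge0}\tau_j(e_{j+1}-e_j),\qquad A_2=\sum_{j\ge0}\tau_j^{-1}(g_j-g_{j+1}).
$$

The function $e$ is bounded and non-increasing, so summation by parts gives
$$
A_1\le\sum_{j\ge1}(\tau_{j-1}-\tau_j)e_j=\frac1c\sum_{j\ge1}(\tau_j-\tau_{j+1})e_j\le\frac{\mathcal E}c.
$$
Similarly, $A_2=g_0+\sum_{j\ge1}(\tau_j^{-1}-\tau_{j-1}^{-1})g_j$, where the boundary term vanishes because $g_j=O(\tau_j^2)$. All coefficients are positive, so we may substitute (11) and reverse the summation by parts:
$$
A_2\le\sum_{j\ge0}\tau_j^{-1}\int_{t_{j+1}}^{t_j}e(t)\,dt\le\int_0^T\sqrt{T/t}\;e(t)\,dt=2T\mathcal E.
$$
Letting $c\uparrow1$ proves the claim. ∎

Now define the bridge variables
$$
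\beta_r^\rho=N_r^\rho-\tfrac12N_{2r}^\rho.
$$
Each has law $\mathcal N(0,\frac r2I_d)$ and, by (4), is independent of $\mathcal F_{2r}$. The second lemma shows that $v_s$ can correlate with $\beta_r^\mu-\beta_r^\nu$ only if further smoothing reduces the Wasserstein distance.

**Lemma 3.** *For $0<s\le r$,*
$$
\mathbb E[v_s\cdot(\beta_r^\mu-\beta_r^\nu)]\le\tfrac12\sqrt{\{w(s)-w(4r)\}\,q((s,2r])}+\sqrt2\,\{w(s)-w(4r)\}.
$$

*Proof.* We use the notation of Lemma 2 with $v=v_s$, $\mathcal G=\mathcal F_{2r}$ and $T=1/(2r)$, taking $Z$ independent of $B$.

**Step 1: bounding $\mathcal E$.** Let $A=Y_{2r}+\sqrt{2r}\,Z'$, where $Z'$ is an independent standard Gaussian vector. Then $A\sim\nu_{4r}$. Moreover,
$$
A-v=S_s(Y_s)+(Y_{2r}-Y_s)+\sqrt{2r}\,Z'\sim\mu_{4r},
$$
because the three summands are independent.

For $\tau\in(0,1]$ and $t=T\tau^2$, consider the $\mathcal G_t$-measurable vector
$$
Y_{2r}-\frac\tau tO_t=Y_{2r}-\tau v-\frac\tau tZ_t.
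$$
Since $\tau^2/t=2r$, its joint law with $v$ is that of $A-\tau v$ with $v$. Hence
$$
\big\|\mathbb E[v\mid A-\tau v]\big\|^2\le\|\hat v_t\|^2=w(s)-e(T\tau^2).
$$
By (F3), $w(4r)\le w(s)-\mathcal E$. As $e$ is non-increasing,
$$
e(T)\le\mathcal E\le w(s)-w(4r). \tag{12}
$$

**Step 2: the estimated part of $v$.** Apply Lemma 2 with $G=\beta_r^\rho/\sqrt{r/2}$, once for each $\rho\in\{\mu,\nu\}$. This gives
$$
\mathbb E[\hat v_T\cdot(\beta_r^\mu-\beta_r^\nu)]\le2\sqrt{r/2}\,\sqrt{2T}\,\mathcal E=\sqrt2\,\mathcal E. \tag{13}
$$

**Step 3: the residual.** By (8), $\beta_r^\mu-\beta_r^\nu=\mathcal J(f)$, where
$$
f(u)=\big(1\wedge\tfrac ru\big)-\big(\tfrac12\wedge\tfrac ru\big).
$$
This function takes values in $[0,\frac12]$ and vanishes for $u\ge2r$. Therefore $\zeta=\mathbb E[\beta_r^\mu-\beta_r^\nu\mid\mathcal F_s]$ satisfies $\|\zeta\|^2\le\frac14q((s,2r])$.

The residual $v-\hat v_T$ is measurable with respect to $\mathcal F_s\vee\sigma(Z)$, and $Z$ is independent of $B$. It follows that
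$$
\mathbb E[(v-\hat v_T)\cdot(\beta_r^\mu-\beta_r^\nu)]=\mathbb E[(v-\hat v_T)\cdot\zeta]\le\tfrac12\sqrt{e(T)\,q((s,2r])}. \tag{14}
$$
Adding (13) and (14) and applying (12) proves the lemma. ∎

We now prove Proposition 2. The series $N_s^\rho=\sum_{k\ge0}2^{-k}\beta^\rho_{2^ks}$ telescopes and converges in $L^2$. Since $v_s$ is $\mathcal F_s$-measurable, (7) and Lemma 3 give
$$
\mathbb E[v_s\cdot U_s]=\mathbb E[v_s\cdot(N_s^\mu-N_s^\nu)]\le\Psi(s):=\sum_{k\ge0}2^{-k}\Big\{\tfrac12\sqrt{w_k(s)q_k(s)}+\sqrt2\,w_k(s)\Big\},
$$
where $w_k(s)=w(s)-w(2^{k+2}s)$ and $q_k(s)=q((s,2^{k+1}s])$.

For $L>1$ and $0<b<b'$, a change of variables shows that
$$
\int_b^{b'}\{w(s)-w(Ls)\}\,\frac{ds}s=\int_b^{Lb}w(s)\,\frac{ds}s-\int_{b'}^{Lb'}w(s)\,\frac{ds}s\le W^2\log L.
$$
Using this bound for $w_k$ and Fubini's theorem for $q_k$, we find
$$
\int_0^\infty w_k(s)\,\frac{ds}s\le(k+2)W^2\log2,\qquad\int_0^\infty q_k(s)\,\frac{ds}s=(k+1)D^2\log2.
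$$
Finally, by Cauchy–Schwarz and $\sqrt{(k+1)(k+2)}\le k+\frac32$,
$$
\begin{aligned}
\int_0^\infty\Psi(s)\,\frac{ds}s
&\le(\log2)\sum_{k\ge0}2^{-k}\Big\{\tfrac12\big(k+\tfrac32\big)WD+\sqrt2\,(k+2)W^2\Big\}\\
&=(\log2)\Big(\tfrac52WD+6\sqrt2\,W^2\Big)\le\tfrac74WD+6W^2.\qquad∎
\end{aligned}
$$

### A.4 Proof of Theorem 1

Let $F(s)=\|\Delta_s\|^2+W^2$, which is bounded. Identity (3) and Propositions 1 and 2 imply
$$
F(s)\le7WD+25W^2+4\int_s^\infty\lambda(r)F(r)\,dr.
$$
Applying Grönwall's inequality and letting $s\to0$ gives
$$
D^2\le e^{4K}(7WD+25W^2).
$$
If $D>10e^{4K}W$, then $D>0$ and the right-hand side is at most $(0.7+0.25)D^2$, a contradiction. This proves (ii), and hence (i). ∎

## Appendix B: Analysis for Sections 4 and 5

### B.1 Proof of Theorem 2

We no longer assume that the distributions are centered. Equation (6) remains valid, and we write $M_\infty=m^\nu_\infty-m^\mu_\infty$.

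**Claim (i).** The path $Y_s=Y+N_s$ determines a Brownian motion $B$ through (1). Let $X=X^\mu$ be the output driven by this $B$.

By (6),
$$
\Delta_{s_{j+1}}=(1-a)\Delta_{s_j}+a\bar M_j,
$$
where $\bar M_j$ is a weighted average of $M_r$ over $r\in[s_{j+1},s_j]$. Orthogonality of martingale increments gives
$$
\sum_{j<n}\|\bar M_j-M_{s_j}\|\le\sum_{j<n}\|M_{s_{j+1}}-M_{s_j}\|\le\sqrt n\,D.
$$

The Jacobian of $m_s^\mu$ is a conditional covariance divided by $s$, and it equals $I_d+s\nabla^2\log\mu_s$. It therefore lies between $0$ and $I_d$, so $m_s^\mu$ is 1-Lipschitz. Since $M_{s_j}=m^\nu_{s_j}(Y_{s_j})-m^\mu_{s_j}(Y_{s_j}-\Delta_{s_j})$, the errors $E_j=\|\hat\Delta_j-\Delta_{s_j}\|$ satisfy
$$
E_{j+1}\le(1-a)E_j+aE_j+2a\eta+a\|\bar M_j-M_{s_j}\|.
$$
As $an=\Lambda$ and $a\sqrt n\le\varepsilon$, summing gives $E_n\le E_0+2\Lambda\eta+\varepsilon D$.

It remains to bound the errors at the two ends. Jensen's inequality and (A1) give $\mathbb E\operatorname{Tr}[(C_t^\rho)^2]\le R^4$ for $\rho\in\{\mu,\nu\}$. By (6) and the Itô isometry,
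$$
\|\Delta_{s_0}-M_\infty\|\le\|M_{s_0}-M_\infty\|\le\frac{2R^2}{\sqrt{s_0}}=\frac\delta4,
$$
so $E_0\le2\eta+\delta/4$. At the other end, $s_n\le s_0e^{-\Lambda}=\delta^2/(64d)$, so
$$
\|\Delta_{s_n}-(Y-X)\|=\|N^\nu_{s_n}-N^\mu_{s_n}\|\le2\sqrt{ds_n}\le\frac\delta4.
$$
Altogether, $\|\hat X-X\|\le\varepsilon D+\delta/2+2(1+\Lambda)\eta\le\varepsilon D+\delta$.

**Claim (ii).** Let $\tilde D^2$ be the average of $|Y-X|^2$ over the same $J$ runs. The triangle inequality and claim (i) give $\|\hat D-\tilde D\|\le\varepsilon D+\delta$. Since $\mathbb E|Y-X|^4\le16R^4$,
$$
\|\tilde D-D\|^2\le\mathbb E|\tilde D^2-D^2|\le\frac{4R^2}{\sqrt J}\le\delta^2.
$$
Combining the two bounds proves the claim. ∎

### B.2 Proof of Corollary 1

We use the following consequence of Lovász and Vempala (2006). On a convex body as in the corollary, a density whose logarithm is a given concave $\ell$-Lipschitz function, up to an additive constant, can be sampled to total variation error $\alpha$ in $\operatorname{poly}(d,R,\ell,\log(1/\alpha))$ queries and operations.

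The denoiser $m_s^\rho(y)$ is the mean of the density proportional to $e^{-|x-y|^2/(2s)}$ on the body, for which $\ell\le(R+|y|)/s$. An average of $k$ independent approximate samples has mean squared error at most $R^2/k+4R^2\alpha^2$. This implements (A2) with $k=\lceil2R^2/\eta^2\rceil$ and $\alpha=\eta/(3R)$.

All oracle outputs have norm at most $R$, so $|\hat\Delta_j|\le2R$. The query points at step $j$ thus have norm at most $3R+|N_{s_j}|$. Both $s_j$ and $1/s_j$ are polynomially bounded, so each call has polynomial expected cost.

Apply Theorem 2(ii) with $\varepsilon=1/50$ and with $\delta'=\delta/9$ in place of $\delta$. By Markov's inequality, $|\hat D-D|\le0.04D+4\delta'$ with probability at least $3/4$. On this event, $\hat W=(\hat D+4\delta')/0.96$ satisfies
$$
W\le D\le\hat W\le\frac{1.04D+8\delta'}{0.96}\le11W+\delta,
$$
where the last step uses Theorem 1. Drawing each of the $J$ inputs from $\nu$ to total variation error $1/(12J)$ lowers the success probability by at most $1/12$. ∎

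### B.3 Proof of Proposition 3

Fix an integer $j\ge1$. Let $A=\operatorname{diag}(1,1/j)$, let $Z\sim\gamma$, and let $\mu$ be the law of $AZ$. Let $H_j$ be the orthonormal Hermite polynomial of degree $j$, and put $u_0(x)=H_j(x_1)x_2$. Then $\|\nabla u_0(Z)\|=\sqrt{j+1}$. Choose a smooth, compactly supported $u$ with $\|\nabla u(Z)-\nabla u_0(Z)\|\le1$.

For small $\epsilon>0$, the map $x\mapsto Ax+\epsilon\nabla u(x)$ is the gradient of a strongly convex function. It is therefore the optimal map from $\gamma$ to its image $\nu^\epsilon$, and
$$
\|T_{\nu^\epsilon}-T_\mu\|_{L^2(\gamma)}\ge\epsilon\big(\sqrt{j+1}-1\big).
$$
By the change of variables formula, $d\nu^\epsilon/d\mu=1+\epsilon f+O(\epsilon^2)$ in $C^2$, with the perturbation supported in a fixed compact set. Since $\mu$ is a non-degenerate Gaussian, $\nu^\epsilon$ is log-concave for small $\epsilon$.

For a smooth, compactly supported $g$, we have $\int gf\,d\mu=\mathbb E[\nabla g(AZ)\cdot\nabla u(Z)]$. Gaussian integration by parts gives
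$$
\mathbb E[(\partial_1g)(AZ)H_j'(Z_1)Z_2]=j\,\mathbb E[g(AZ)H_j(Z_1)Z_2]=\mathbb E[(\partial_2g)(AZ)H_j(Z_1)].
$$
Thus $\mathbb E[\nabla g(AZ)\cdot\nabla u_0(Z)]=2\,\mathbb E[(\partial_2g)(AZ)H_j(Z_1)]$, and consequently
$$
\Big|\int gf\,d\mu\Big|\le3\|\nabla g\|_{L^2(\mu)}.
$$
That is, $f\mu$ has $\dot H^{-1}(\mu)$ norm at most $3$. By the Gaussian Poincaré inequality, the remainder in the expansion of the density has $\dot H^{-1}(\mu)$ norm $O(\epsilon^2)$.

The inequality $\mathcal W_2(\mu,\nu)\le2\|\nu-\mu\|_{\dot H^{-1}(\mu)}$ of Peyre (2018) now gives $\mathcal W_2(\mu,\nu^\epsilon)\le6\epsilon+O(\epsilon^2)$. The supremum of the ratio is therefore at least $(\sqrt{j+1}-1)/6$, and $j$ is arbitrary. ∎
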